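# Competing with Non-Discriminatory Linear Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the time needed to learn a predictor that approximately satisfies equalized odds and has convex loss within $\epsilon$ of the best linear predictor satisfying equalized odds, a problem raised by Woodworth et al. [18]. We give a polynomial-time algorithm for the hinge loss and show that, under the random $K$-XOR assumption, essentially no other convex loss admits one. For smooth losses and bounded linear predictors in dimension $d$, the complexity is $d^{\Theta(1/\sqrt\epsilon)}$ under a stronger form of the assumption. Both lower bounds hold unconditionally for statistical query algorithms. When only the sign of the predictor is constrained, with discrimination tolerance $\alpha$, we locate the boundary of tractability at $2\epsilon+\alpha=1$.

## 1 Introduction

Scores used in lending, hiring and medicine are often linear functions fitted by minimizing a convex loss. Whether that loss is the hinge, logistic or squared loss makes little computational difference, since each leads to a convex program. We show that the choice becomes decisive once the score must be non-discriminatory.

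We consider features $X\in\mathbb Q^d$, a protected attribute $A\in\{0,1\}$ and a target $Y\in\{\pm1\}$. Our criterion is equalized odds [10], which asks that the prediction be independent of $A$ given $Y$.

**Definition 1 (Discrimination).** The discrimination of a possibly randomized real-valued predictor $f(X,A)$ is
$$\Gamma(f)=\max_y\sup_t\big|\mathbb P(f>t\mid Y=y,A=0)-\mathbb P(f>t\mid Y=y,A=1)\big|.$$

Equalized odds is the condition $\Gamma(f)=0$. For a medical screening score, it means that both groups have the same rates of missed cases and false alarms wherever a clinic sets its cutoff.

A *loss* is a convex function $\phi:\mathbb R\to[0,\infty)$ with $\phi(t)<\phi(0)$ for some $t>0$. A *linear predictor* is an affine function of $(x,a)$. We write
$$\mathcal L(f)=\mathbb E\,\phi(Yf(X,A)),\qquad L^*=\inf\{\mathcal L(h):h\text{ linear},\ \Gamma(h)=0\},$$
and let $L^*_B$ be the same infimum restricted to $|h|\le B$ almost surely. Let $\mathrm P_{ya}=\mathbb P(Y=y,A=a)$ and $\mathrm P_y=\mathbb P(Y=y)$.

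**Definition 2 (Learner).** An *$(\epsilon,\alpha)$-learner* receives $p>0$ and i.i.d. examples from any distribution with $\min_{y,a}\mathrm P_{ya}\ge p$. With probability at least $3/4$, it returns $f$ such that $\mathcal L(f)\le L^*+\epsilon$ and $\Gamma(f)\le\alpha$. A *$B$-bounded* learner need only achieve $\mathcal L(f)\le L_B^*+\epsilon$ and $\Gamma(f)\le\alpha$.

The output may be non-linear and randomized, and it may use $A$. Running times include the evaluation of $f$ and omit polynomial factors in the bit length of an example.

Woodworth et al. [18, Section 5] proposed this task but did not determine its complexity. Observing that non-constant linear predictors with $\Gamma=0$ need not exist, they turned to two variants. They proved that constraining only the sign is hard for the hinge loss when $\epsilon,\alpha<1/8$, and that a second-moment relaxation is tractable.

Other work also relaxes the constraint [8, 19], studies the consistency of surrogates [17], or assumes an oracle for a non-convex learning problem [1, 2, 3]. Hardness is known for different criteria, including subgroup fairness [12] and perfect metric fairness [15]. We know of no earlier classification of the losses for which Definition 2 can be met efficiently.

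In Section 2 we show that the hinge loss needs no relaxation or oracle. Linear programming achieves equalized odds at every threshold, and the guarantee remains meaningful when no useful linear predictor is non-discriminatory.

In Section 3 we prove the converse. A convex loss is tractable only if, on the range of predictions that matters, it is a rescaled hinge loss. This uses the same complexity assumption as [18].

In Section 4 we give matching bounds on the exponent of the running time for smooth losses, including the squared, logistic and exponential losses. In Section 5 we return to the hardness theorem of [18] and determine how far its constants can be raised.

## 2 Tractability of the Hinge Loss

Let $m\in(0,\infty]$ be the smallest minimizer of $\phi$, with $m=\infty$ if there is none. Clipping a prediction to $[-m,m]$ increases neither its loss nor its discrimination.

**Definition 3.** A loss is *hinge-like* if it is affine on $(-m,m)$.

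Since $\phi\ge0$, this forces $m<\infty$. Examples are the hinge loss $(1-t)_+$ and the absolute loss $|1-t|$. Define
$$\mathcal L_{ya}(h)=\mathbb E[\phi(yh)\mid Y=y,A=a],\qquad \overline{\mathcal L}(h)=\sum_y\mathrm P_y\max_a\mathcal L_{ya}(h).$$
If $\Gamma(h)=0$, then $\overline{\mathcal L}(h)=\mathcal L(h)$.

**Theorem 1.** *For every hinge-like loss there is an $(\epsilon,\alpha)$-learner with running time $\mathrm{poly}(d,1/\epsilon,1/\alpha,1/p)$. It achieves the stronger guarantee*
$$\mathcal L(f)\le\inf_{h\text{ linear}}\overline{\mathcal L}(h)+\epsilon,$$
*where the infimum includes discriminatory predictors.*

The algorithm uses the two-step framework of [18], with a worst-group objective in the spirit of [7]. We describe it for the hinge loss.

### Step 1: Worst-group training

Minimize an empirical version of $\overline{\mathcal L}$, which is a linear program. Clip the solution $\hat h$ to $[-1,1]$, and round it to a random label $\hat Y\in\{\pm1\}$ with that mean.

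### Step 2: Correction

Using fresh examples, find the best approximately non-discriminatory predictor *derived* from $\hat Y$, meaning a randomized function of $(\hat Y,A)$.

The cost of Step 2 is controlled by a variant of [18, Lemma 4].

**Lemma 1.** *Let $e_{ya}=\mathbb P(\hat Y\ne y\mid Y=y,A=a)$. Some derived binary predictor satisfies equalized odds and has 0-1 loss at most $\sum_y\mathrm P_y\max_a e_{ya}$.*

The rounded label errs with probability at most half the hinge loss of $\hat h$. The hinge loss of the corrected label is exactly twice its error rate, so the two factors cancel. Appendix A gives the proofs and deals with heavy-tailed features.

## 3 Intractability of All Other Convex Losses

A $K$-XOR clause constrains the parity of $K$ literals on distinct variables.

**Assumption XOR$(g)$.** There is $\rho\in(0,1)$ such that, for all large $K$, no randomized polynomial-time algorithm does both of the following on formulas with $N$ variables and $\lfloor N^{g(K)}\rfloor$ clauses:

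- It accepts with probability at least $3/4$ whenever some assignment satisfies at least a $(1+\rho)/2$ fraction of the clauses.
- It rejects with probability at least $3/4$ on a $1-o(1)$ fraction of all formulas.

The *random $K$-XOR assumption* takes $g(K)=c\sqrt K\log K$ for some $c>0$. This is Assumption 1.1 of Daniely [6], on which [18] relies. Its *strong form* takes $g(K)=cK$. The known polynomial-time algorithms need about $N^{K/2}$ clauses; see [6] for the evidence. Decreasing $\rho$ preserves the assumption, so we take $\rho$ rational.

A *statistical query* (SQ) learner sees the distribution only through expectations of $[-1,1]$-valued functions, answered to a given additive tolerance.

**Theorem 2.** *Suppose $\phi$ is not hinge-like. There are $B,p>0$ such that for every $C>0$ there are $\epsilon,\alpha>0$ with the following properties.*

**a)** *Under the random $K$-XOR assumption, no $B$-bounded $(\epsilon,\alpha)$-learner runs in time $O(d^C)$.*

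**b)** *Unconditionally, no such learner uses $O(d^C)$ statistical queries of tolerance $d^{-C}$.*

Under the assumption, Theorems 1 and 2 show that a loss admits a learner with running time $\mathrm{poly}(d,1/\epsilon,1/\alpha,1/p)$ if and only if it is hinge-like. In the hard instances the groups have equal sizes and equal base rates, and the competing linear predictor ignores $A$.

### 3.1 Hiding a parity in a linear score

Write $b_j=2^{-K}\binom Kj$. A *source* is a pair $(\nu_{-1},\nu_{+1})$ of distributions on $\{0,\pm1\}^N$. It is *null* if $\nu_{-1}=\nu_{+1}$. It is *planted* if there is $\sigma\in\mathbb R^N$ for which $J=(K-\langle\sigma,x\rangle)/2$ satisfies
$$\mathbb P_{x\sim\nu_y}(J=j)=b_j\big(1+\rho y(-1)^j\big),\qquad j=0,\dots,K.\tag{1}$$
In a planted source the label is thus correlated with the parity of an unknown linear score. Such correlations are a standard route to hardness of agnostic learning [6, 9, 11].

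**Lemma 2.** *Under XOR$(g)$, for large $K$, no polynomial-time test making at most $N^{g(K)/4}$ draws accepts every planted source with probability at least $2/3$ and every null source with probability at most $1/3$.*

### 3.2 Splitting the loss between the groups

We decompose the loss into cost-sensitive losses, one for each threshold, as in Schervish [16]. Let $u$ and $v$ be the right derivatives of $t\mapsto\phi(-t)$ and $t\mapsto-\phi(t)$. On $(-m,m)$ both are positive, $u$ is nondecreasing and $v$ is nonincreasing. Therefore
$$q(t)=\frac{u(t)}{u(t)+v(t)}$$
is nondecreasing and right-continuous, and it is constant exactly when $\phi$ is hinge-like. Raising a prediction past $t$ is beneficial when the probability of $Y=1$ exceeds $q(t)$. For the hinge loss all thresholds pose the same decision problem, a property related to the equivalence of losses in [14].

For $T\subseteq(-m,m)$ and $\eta\in[0,1]$, define
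$$\ell_T(\eta,s)=\int_0^s\mathbf 1_T(t)\,\big(u(t)+v(t)\big)\big(q(t)-\eta\big)\,dt.$$
With $\bar y=(1+y)/2$ and $T^c=(-m,m)\setminus T$, we have
$$\phi(ys)-\phi(0)=\ell_T(\bar y,s)+\ell_{T^c}(\bar y,s)\qquad\text{for }|s|\le m.\tag{2}$$

Call $\eta$ *$T$-consistent with $s$* if $q(t)\le\eta$ for all $t\in T$ below $s$, and $q(t)\ge\eta$ for all $t\in T$ above $s$. In that case $s$ minimizes $\ell_T(\eta,\cdot)$. The value $q(s)$ is consistent with $s$ for every $T$.

**Definition 4 (Design).** A *design of order $K$* consists of points $t_j=t_0+j\tau\in(-m,m)$ for $0\le j\le K$, where $\tau>0$, a set $T$, a weight $\delta\in(0,1/2]$, and probabilities $\bar\eta,\eta_0,\dots,\eta_K$. It defines a random individual $(J,Y)$ of one of two types.

- With probability $1-\delta$ the individual is *visible*. Then $\mathbb P(J=j)=b_j$ and $\mathbb P(Y=1\mid J=j)=\eta_j$.
- With probability $\delta$ the individual is *hidden*. Then $\mathbb P(Y=1)=\bar\eta$, and $J$ given $Y=y$ follows (1).

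Let $\eta_j'=\mathbb P(Y=1\mid J=j)$ in the whole population. The design is *valid* if, for every $j$, $\eta_j$ is $T$-consistent with $t_j$ and $\eta'_j$ is $T^c$-consistent with $t_j$. Its *gap* is
$$\Delta=\delta\Big(\inf_s\ell_T(\bar\eta,s)-\mathbb E[\ell_T(\bar Y,t_J)\mid\text{hidden}]\Big).$$

In the reduction, both groups are copies of this population. Group 1 reveals $J$ for everyone. Group 0 reveals it for visible individuals and encodes it with a planted source for hidden ones. The score $t_J$ is then linear and exactly non-discriminatory.

Equalized odds allows us to charge the thresholds in $T$ to group 0 and the remaining thresholds to group 1. Validity says that, in this accounting, nothing improves on $t_J$ where $J$ is revealed. A learner must therefore do nearly as well as $t_J$ on the hidden individuals, and a positive gap makes that impossible without detecting the parity.

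**Lemma 3.** *Take a valid design of order $K$ and gap $\Delta>0$. Let $B\ge\max_j|t_j|$, $0<p<\frac12\min_y\mathrm P_y$ and $0<\epsilon\le\Delta/10$. Choose a finite $R\in(0,m]$ with $\phi(R)\le\inf\phi+\epsilon$, and put $\alpha=\epsilon/\phi(-R)$.*

**a)** *Under XOR$(g)$, if $K$ is large, no $B$-bounded $(\epsilon,\alpha)$-learner runs in time $o(d^{g(K)/4})$.*

**b)** *Any such SQ learner making $Q$ queries of tolerance $\xi$ has $Q/\xi^2=\Omega(d^K)$.*

Theorem 2 follows by constructing a design of every large order near a point where $q$ increases. Appendix B contains this construction and the proofs of both lemmas.

## 4 Optimal Running Time for Smooth Losses

Call $\phi$ *smooth* if it has a locally Lipschitz derivative, and $\phi''$ exists and is continuous outside a finite set. The squared, logistic, exponential and squared hinge losses are all smooth.

**Theorem 3.** *Let $\phi$ be smooth. The constants below may depend on $\phi$, $B$ and the constants of the assumption.*

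**a)** *For every $B$ and $\epsilon\le1$ there is a $B$-bounded $(\epsilon,\alpha)$-learner with running time*
$$(d+2)^{O(1/\sqrt\epsilon)}\,\mathrm{poly}(1/\alpha,1/p).$$

**b)** *There are $B,p,c>0$ such that for every small $\epsilon$, with $\alpha$ as in Lemma 3, no $B$-bounded $(\epsilon,\alpha)$-learner runs in time $O(d^{c/\sqrt\epsilon})$, under the strong form of the assumption. Unconditionally, none uses $O(d^{c/\sqrt\epsilon})$ statistical queries of tolerance $d^{-c/\sqrt\epsilon}$.*

For the squared loss, part b) holds with $\alpha=\epsilon/4$.

The lower bound comes from a design with spacing $\tau=\Theta(1/K)$ whose set $T$ meets every second interval $[t_{i-1},t_i]$. Its gap is $\Omega(1/K^2)$.

The upper bound adapts polynomial regression [11]. An approximation to the score need not be non-discriminatory, so we instead round the score at random, with probabilities that are exactly polynomials in it. Applying the same rounding in both groups preserves equalized odds. We use the classical Fejér–Korovkin kernel [13].

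**Lemma 4.** *For every $k\ge1$ there are values $z_0,\dots,z_{k+1}\in[-B,B]$ and polynomials $\Pi_0,\dots,\Pi_{k+1}$ of degree at most $k$ that are nonnegative on $[-B,B]$, sum to one, and satisfy, for $|s|\le B$,*
$$\Big|\sum_j\Pi_j(s)(z_j-s)\Big|\le\frac{5B}{k^2},\qquad\sum_j\Pi_j(s)(z_j-s)^2\le\frac{10B^2}{k^2}.$$

This rounding costs $O(1/k^2)$ in a smooth loss, which matches the gap of the design. A single linear program then searches over predictors whose output probabilities have degree $k$. The details are in Appendix C.

## 5 Limits of the Sign Relaxation

We now take the hinge loss and the problem of [18, Theorem 3]. Let $L^*_{\mathrm{sign}}$ be the infimum of the loss over linear predictors whose sign satisfies equalized odds. The task is to find, with probability at least $3/4$, a predictor $f$ with
$$\mathcal L(f)\le L^*_{\mathrm{sign}}+\epsilon,\qquad\Gamma(\operatorname{sign}f)\le\alpha.\tag{3}$$
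The reduction in [18] rules out polynomial time when $\epsilon,\alpha<1/8$.

**Theorem 4.** *Fix $\epsilon>0$ and $\alpha\in(0,1)$.*

**a)** *If $2\epsilon+\alpha>1$, then (3) can be achieved in time $\mathrm{poly}(d)$.*

**b)** *If $2\epsilon+\alpha<1$, then under the random $K$-XOR assumption it cannot be achieved in time $\mathrm{poly}(d,1/p)$.*

The algorithm in part a) ignores the constraint during training and chooses the sign by a coin toss with probability $1-\alpha$. Part b) says that no efficient method has a better worst-case trade-off.

As in [18], the proof uses equalized odds to force accuracy on a small population. We combine the polynomial interpolation of [6] with a one-sided correction, which keeps the hinge loss small on one label in each group. We then make the other label rare. The resulting $p$ is independent of $d$, but it does depend on the exponent being ruled out. The proof is in Appendix D.

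## 6 Conclusion

Under the random $K$-XOR assumption, hinge-like losses are exactly the convex losses for which one can efficiently compete with non-discriminatory linear predictors. For smooth losses and bounded predictors, the exponent of the dimension is of order $1/\sqrt\epsilon$. Constraining only the sign enlarges the class of competitors enough to make even the hinge loss hard.

Our upper bound for smooth losses needs bounded competitors, and we do not know whether it holds without that restriction. We have also not determined the exponent for non-smooth losses that are not hinge-like, or what happens on the line $2\epsilon+\alpha=1$ itself.

## A Deferred Proofs from Section 2

We use the VC uniform convergence theorem [4] in the following form. Suppose the superlevel sets of a class of $[0,1]$-valued functions have VC dimension $V$. Then $O((V+\log(1/\beta))/\xi^2)$ examples estimate all the means to within $\xi$, with probability $1-\beta$. This follows from the version for sets by integrating over the level.

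### A.1 Proof of Lemma 1

Let $\bar e_y=\max_a e_{ya}$. If $\sum_y\bar e_y\ge1$, the better constant predictor has loss $\min_y\mathrm P_y\le\sum_y\mathrm P_y\bar e_y$. Otherwise set
$$\lambda_a=\frac{1-\sum_y\bar e_y}{1-\sum_y e_{ya}}\in(0,1].$$
In group $a$, output $\hat Y$ with probability $\lambda_a$. For each $y$, output the constant $-y$ with probability $\bar e_y-\lambda_ae_{ya}$. These three probabilities are nonnegative and sum to one. The error rate on label $y$ is $\bar e_y$ in both groups. ∎

### A.2 Proof of Theorem 1

By convexity, a hinge-like loss satisfies $\phi(t)\ge\phi(m)+\lambda(m-t)_+$ for some $\lambda>0$, with equality on $[-m,m]$. After rescaling, it suffices to treat the hinge loss with outputs in $\{\pm1\}$.

Let $\xi$ be a small constant multiple of $\min(\epsilon,\alpha,1)$. Fix a linear $h^*$ with $\overline{\mathcal L}(h^*)\le\min\{1,\inf\overline{\mathcal L}+\xi\}$. One exists because $\overline{\mathcal L}(0)=1$. Compute estimates $\hat{\mathrm P}_y\in(1\pm\xi)\mathrm P_y$.

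Run Step 1 independently $O(\xi^{-4})$ times. Each run collects $O((d+\log(1/\xi))/\xi^2)$ examples from each cell $(y,a)$ by rejection sampling. It then minimizes $\sum_y\hat{\mathrm P}_y\max_a\hat{\mathcal L}_{ya}(h)$.

By Markov's inequality, $\hat{\mathcal L}_{ya}(h^*)\le(1+\xi)\mathcal L_{ya}(h^*)$ with probability at least $\xi/2$. The four samples are independent, so with probability at least $0.99$ some run satisfies all four of these inequalities.

On an example with label $y$, the rounded predictor errs with probability
$$\tfrac12\big(1-y\operatorname{clip}(\hat h)\big)\le\tfrac12(1-y\hat h)_+.$$
The superlevel sets of the left side are halfspaces. Uniform convergence therefore gives $2e_{ya}\le\hat{\mathcal L}_{ya}(\hat h)+2\xi$ in all runs. In the run found above, optimality of $\hat h$ yields
$$2\sum_y\mathrm P_y\max_ae_{ya}\le\frac{(1+\xi)^2}{1-\xi}\,\overline{\mathcal L}(h^*)+2\xi\le\inf\overline{\mathcal L}+O(\xi).$$
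By Lemma 1, some exactly non-discriminatory predictor derived from this run has hinge loss at most $\inf\overline{\mathcal L}+O(\xi)$.

In Step 2, estimate each $\mathrm P_{ya}$, and each $e_{ya}$ of every run, to within $\xi$. The error rate of a derived predictor in cell $(y,a)$ is affine in $e_{ya}$, with slope in $[-1,1]$. All such rates are thus known to within $\xi$.

For each run, minimize the estimated loss over derived predictors with estimated discrimination at most $2\xi$. This is a linear program in four variables. Return the best solution over all runs.

The predictor from Lemma 1 is feasible. Hence the output has loss at most $\inf\overline{\mathcal L}+O(\xi)$ and discrimination at most $4\xi$. Polynomially many examples make all the sampling and estimation steps succeed together with probability $0.9$. ∎

## B Deferred Proofs from Section 3

### B.1 Proof of Lemma 2

Encode a clause by $x\in\{0,\pm1\}^N$ with $K$ nonzero entries, so that $\sigma\in\{\pm1\}^N$ satisfies it when $\prod_{i:x_i\ne0}x_i\sigma_i=1$. Let $F$ be a formula with $M=\lfloor N^{g(K)}\rfloor$ clauses. For each $\rho'\in[\rho,1]$ of the form $2i/M-1$, define a source whose draws from $\nu_y$ are generated as follows.

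1. Pick a uniformly random clause $x$ of $F$.
2. Pick $\zeta\in\{\pm1\}$ with mean $\rho/\rho'$.
3. Multiply the nonzero entries of $x$ by $K$ signs, chosen uniformly subject to having product $y\zeta$.

Suppose $\sigma$ satisfies exactly a $(1+\rho')/2$ fraction of the clauses. For the resulting vector, the $K$ signs $x_i\sigma_i$ are uniform given their product, and that product has mean $\rho y$. The number of negative signs is $J$, so (1) holds and the source is planted.

Suppose a test as in the lemma exists, making $n\le N^{g(K)/4}$ draws. Let $a(F,\rho')$ be its acceptance probability on this source. Estimate all these probabilities to within $0.05$ by repetition, and accept $F$ if some estimate exceeds $1/2$. Every formula of value at least $(1+\rho)/2$ is then accepted with high probability.

For random $F$, draws that use distinct clauses are independent and uniform, whatever the requested labels. Thus $\mathbb E_F\,a(F,\rho')\le1/3+n^2/M$. Changing one clause changes $a(F,\rho')$ by at most $n/M$, so McDiarmid's inequality gives
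$$\mathbb P_F\big(a(F,\rho')>0.4\big)\le e^{-\Omega(M/n^2)}=e^{-\Omega(\sqrt M)}.$$
By a union bound over the at most $M+1$ values of $\rho'$, almost every formula is rejected with high probability. This contradicts XOR$(g)$. ∎

### B.2 Proof of Lemma 3

Given a source, define a distribution in dimension $d=N+1$. Draw an individual from the design, and draw $A$ uniformly and independently. If $A=0$ and the individual is hidden, discard $J$ and set $X=(K/2,x)$ with $x\sim\nu_Y$. Otherwise set $X=(J,0)$.

Let $L_0=\mathbb E\,\phi(Yt_J)$ under the design. Let $\bar f$ be the learner's output clipped to $[-R,R]$. By the choice of $R$, we have $\mathcal L(\bar f)\le\mathcal L(f)+\epsilon$. Also $\Gamma(\bar f)\le\Gamma(f)$.

**Planted sources.** Consider the linear predictor
$$h(x_0,x)=t_0+\tau\big(x_0-\langle\sigma,x\rangle/2\big).$$
By (1), the pair $(h,Y)$ has the law of $(t_J,Y)$ in both groups. Hence $\Gamma(h)=0$, $|h|\le B$ and $L_B^*\le L_0$. A successful learner therefore has
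$$\mathcal L(\bar f)\le L_0+2\epsilon.\tag{4}$$

**Null sources.** A successful learner still has $\Gamma(\bar f)\le\alpha$. Write $\mathbb E_a$ for expectation given $A=a$. For $U\in\{T,T^c\}$ and each $y$, integrating the difference of the tail probabilities gives
$$\big|\mathbb E_0[\ell_U(\bar y,\bar f)\mid Y=y]-\mathbb E_1[\ell_U(\bar y,\bar f)\mid Y=y]\big|\le\alpha\int_{U\cap[-R,R]}\Big|\frac{d}{dt}\phi(yt)\Big|\,dt.$$
The two integrals sum to $\phi(-R)-\phi(R)\le\epsilon/\alpha$. Since $A$ is independent of $Y$, equation (2) yields
$$\mathcal L(\bar f)-\phi(0)\ge\mathbb E_0\,\ell_T(\bar Y,\bar f)+\mathbb E_1\,\ell_{T^c}(\bar Y,\bar f)-\epsilon.\tag{5}$$

In group 1, $\bar f$ is independent of $Y$ given $J$. Since $\ell_{T^c}$ is affine in its first argument, validity gives
$$\mathbb E_1\,\ell_{T^c}(\bar Y,\bar f)=\mathbb E_1\,\ell_{T^c}(\eta'_J,\bar f)\ge\mathbb E\,\ell_{T^c}(\bar Y,t_J).$$
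The same argument, with $\eta_J$ and $T$, applies to the visible individuals of group 0. For the hidden individuals of group 0, $\bar f$ is independent of $Y$. Their expected $\ell_T$ is thus at least $\inf_s\ell_T(\bar\eta,s)$. Together,
$$\mathbb E_0\,\ell_T(\bar Y,\bar f)\ge\mathbb E\,\ell_T(\bar Y,t_J)+\Delta.$$
Substituting in (5) and applying (2) again,
$$\mathcal L(\bar f)\ge L_0+\Delta-\epsilon\ge L_0+9\epsilon.\tag{6}$$

**Part a).** Run the learner and estimate $\mathcal L(\bar f)$ from a constant number of further examples. By (4) and (6), this distinguishes planted from null sources with probability at least $2/3$. Each example uses at most one draw, so a running time of $o(d^{g(K)/4})$ contradicts Lemma 2.

To implement the sampler, replace the finitely many probabilities in the design by nearby rationals. The two groups remain exact copies, so $\Gamma(h)=0$ still holds. Both $L_0$ and the minimal conditional risks over $[-R,R]$ used in (6) are continuous in these probabilities. The separation therefore persists.

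**Part b).** We use the Fourier argument of [5]. For each $K$-element set $S\subseteq[N]$, take the source on $\{\pm1\}^N$ given by
$$\nu_y(x)=2^{-N}\Big(1+\rho y\prod_{i\in S}x_i\Big).$$
It is planted, with $\sigma=\mathbf 1_S$. Let $\mathcal D_S$ be the resulting distribution, and let $\mathcal D_0$ come from the uniform null source.

For a query $\varphi(X,A,Y)\in[-1,1]$, set
$$G(x)=\bar\eta\,\varphi((K/2,x),0,1)-(1-\bar\eta)\,\varphi((K/2,x),0,-1).$$
Then $|G|\le1$ and $\mathbb E_{\mathcal D_S}\varphi-\mathbb E_{\mathcal D_0}\varphi=\frac{\delta\rho}2\hat G(S)$. By Parseval's identity, this difference exceeds $\xi$ in absolute value for at most $\xi^{-2}$ sets $S$.

Fix the learner's coins and run it with the exact answers for $\mathcal D_0$. Call $S$ *bad* if some answer is invalid for $\mathcal D_S$, or if the loss of $\bar f$ differs by more than $\epsilon$ between $\mathcal D_S$ and $\mathcal D_0$. There are at most $Q/\xi^2+(\phi(-R)/\epsilon)^2$ bad sets.

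Let the oracle for $\mathcal D_S$ return the $\mathcal D_0$ answer whenever it is valid. Suppose at most a quarter of the sets are bad. Then, with positive probability over the coins and a uniform $S$, both runs succeed and $S$ is not bad. In that event the runs return the same predictor, contradicting (4) and (6). Hence $Q/\xi^2\ge\frac14\binom NK-O(1)$. ∎

### B.3 Two facts about designs

**Choosing the probabilities.** Let $\theta_j$ be the probability of being hidden given $J=j$. Let $\eta_j^{\mathrm h}$ be the probability of $Y=1$ among hidden individuals with $J=j$. Neither depends on $\eta_j$, and
$$\eta'_j=(1-\theta_j)\eta_j+\theta_j\eta^{\mathrm h}_j,\qquad\frac{\theta_j}{1-\theta_j}\le\frac{2\delta}{1-\delta}\le4\delta.$$
For each $j$ we may therefore prescribe either $\eta_j$ or $\eta'_j$ in $[4\delta,1-4\delta]$ and solve for the other. In both cases
$$|\eta_j-\eta'_j|\le4\delta.\tag{7}$$

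**Computing the gap.** Put $\psi=\bar\eta v+(1-\bar\eta)u$ and $\Psi(s)=\int_0^s\mathbf 1_T\psi$. Then $\bar\eta\,\ell_T(1,s)-(1-\bar\eta)\,\ell_T(0,s)=-\Psi(s)$, so (1) gives
$$\mathbb E[\ell_T(\bar Y,t_J)\mid\text{hidden}]=\sum_jb_j\ell_T(\bar\eta,t_j)-\rho\sum_j(-1)^jb_j\Psi(t_j).$$
Sum by parts, using $\sum_{j\ge i}(-1)^j\binom Kj=(-1)^i\binom{K-1}{i-1}$. This gives $\Delta=\delta(\mathrm{Sig}-\mathrm{Reg})$, where
$$\begin{aligned}\mathrm{Sig}&=\frac{\rho}{2^K}\sum_{i=1}^K(-1)^i\binom{K-1}{i-1}\int_{T\cap[t_{i-1},t_i]}\psi,\\ \mathrm{Reg}&=\sum_jb_j\ell_T(\bar\eta,t_j)-\inf_s\ell_T(\bar\eta,s).\end{aligned}\tag{8}$$

### B.4 Proof of Theorem 2

Since $q$ is nonconstant, there is $t^*\in(-m,m)$ with
$$q(t)<q(t^*)\ \text{ for all }t<t^*,\qquad q(t)>q(t^*-)\ \text{ for all }t>t^*.\tag{9}$$
Any jump of $q$ has this property. If $q$ is continuous, take the preimage of a value interior to its range that is attained only once. Such a value exists because only countably many values are attained on nontrivial intervals.

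Fix $K\ge4$. For small $\tau>0$, set
$$t_j=t^*+(j-\tfrac32)\tau,\qquad T=(-m,t^*),\qquad\bar\eta=q(t^*-).$$
Only the terms $i=1,2$ contribute to Sig. As $\tau\to0$,
$$\mathrm{Sig}=\frac{\rho}{2^K}\cdot\frac{K-3}{2}\,\psi(t^*-)\,\tau+o(\tau).$$
The function $\ell_T(\bar\eta,\cdot)$ is minimized at $t^*$ and is constant to its right. Since $q(t)\to\bar\eta$ as $t\uparrow t^*$,
$$\mathrm{Reg}\le\int_{t_0}^{t^*}(u+v)(\bar\eta-q)=o(\tau).$$
Fix $\tau$ small enough that $\mathrm{Sig}>\mathrm{Reg}$.

Prescribe $\eta_j=q(t_j)$ for $j\le1$ and $\eta'_j=q(t_j)$ for $j\ge2$. These prescribed values are automatically consistent. The remaining conditions for validity are $\eta'_j\le q(t^*)$ for $j\le1$ and $\eta_j\ge q(t^*-)$ for $j\ge2$. By (7) and (9), they hold for small $\delta$.

We thus have a valid design with positive gap for every $K\ge4$. All the points $t_j$ can be kept in one compact neighborhood of $t^*$, and all the $\eta'_j$ in one compact subset of $(0,1)$. Hence $B$ and $p$ can be chosen independently of $K$. Apply Lemma 3 with $K$ so large that $g(K)/4>C$ and $K>3C$. ∎

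## C Deferred Proofs from Section 4

### C.1 Proof of Lemma 4

Let $a_l=\sin\frac{(l+1)\pi}{k+2}$ and $\lambda=\cos\frac\pi{k+2}$, and define
$$F(\theta)=\Big|\sum_{l=0}^ka_le^{il\theta}\Big|^2\Big/\sum_{l=0}^ka_l^2.$$
This is an even, nonnegative trigonometric polynomial of degree $k$ with constant term one. Since $a_{l-1}+a_{l+1}=2\lambda a_l$ and $a_{-1}=a_{k+1}=0$, the coefficient of $e^{\pm i\theta}$ is $\lambda$.

Put $\theta_j=2\pi j/(k+2)$ and $z_j=B\cos\theta_j$. Averaging over these nodes annihilates every nonzero frequency of absolute value at most $k+1$. Hence the weights $F(\theta_j-\theta)/(k+2)$ form a probability distribution on $j$, under which $\mathbb E\,e^{i(\theta_j-\theta)}=\lambda$. For $s=B\cos\theta$, it follows that
$$\mathbb E z_j=\lambda s,\qquad\mathbb E(z_j-s)^2\le B^2\,\mathbb E|e^{i\theta_j}-e^{i\theta}|^2=2B^2(1-\lambda).$$
The same holds with $-\theta$ in place of $\theta$. Define
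$$\Pi_j(B\cos\theta)=\frac{F(\theta_j-\theta)+F(\theta_j+\theta)}{2(k+2)}.$$
The right side is even in $\theta$, so it is a polynomial of degree at most $k$ in $\cos\theta$. The bounds follow from $1-\lambda\le5/k^2$. ∎

### C.2 Proof of Theorem 3a

Since $\phi'$ is Lipschitz on $[-B,B]$, Taylor's inequality and Lemma 4 give
$$\sum_j\Pi_j(s)\,\phi(yz_j)\le\phi(ys)+O(1/k^2).$$
Choose $k=O(1/\sqrt\epsilon)$ so that the last term is at most $\epsilon/4$.

Given a sample, solve the following linear program in the coefficients of polynomials $\pi_0,\dots,\pi_{k+1}$ of degree at most $k$ in $(x,a)$. Here $\hat{\mathbb E}_{ya}$ denotes the empirical mean in cell $(y,a)$.
$$\begin{aligned}\min\quad&\hat{\mathbb E}\sum_j\pi_j(X,A)\,\phi(Yz_j)\\ \text{s.t.}\quad&\textstyle\sum_j\pi_j\equiv1,\qquad\pi_j\ge0\text{ on the sample},\\&|\hat{\mathbb E}_{y0}\pi_j-\hat{\mathbb E}_{y1}\pi_j|\le2\xi\quad\text{for all }y,j.\end{aligned}$$
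On a new input, output $z_j$ with probability $\pi_j(x,a)$ if all these numbers are nonnegative, and output $z_0$ otherwise. Let $\tilde\pi_j$ be the resulting probabilities. They agree with $\pi_j$ on the sample.

Each superlevel set of $\tilde\pi_j$ is a fixed Boolean combination of $k+3$ halfspaces in the space of monomials, which has dimension at most $(d+2)^k$. By Sauer's lemma, these sets have VC dimension $(d+2)^{O(k)}$. Thus, with probability at least $3/4$, a sample of size $(d+2)^{O(k)}/(p\xi^2)$ estimates every $\mathrm P_{ya}$ and every cell mean of every $\tilde\pi_j$ to within $\xi$.

Take a linear $h^*$ with $\Gamma(h^*)=0$, $|h^*|\le B$ and $\mathcal L(h^*)\le L_B^*+\epsilon/4$. The polynomials $\Pi_j(h^*(x,a))$ have equal population means in the cells $(y,0)$ and $(y,1)$. They are therefore feasible, and their population loss is at most $L_B^*+\epsilon/2$. By optimality and uniform convergence, the output satisfies
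$$\mathcal L(f)\le L_B^*+\epsilon/2+O(k\xi),\qquad\Gamma(f)\le4(k+2)\xi.$$
Take $\xi$ to be a small multiple of $\min(\epsilon,\alpha)/k$. Rounding the numbers $z_j$ and $\phi(\pm z_j)$ to rationals leaves the constraints unchanged and affects the loss negligibly. ∎

### C.3 Proof of Theorem 3b

A hinge-like loss has a kink at $m$, so a smooth loss is not hinge-like. Its function $q$ is therefore continuous, nonconstant and piecewise continuously differentiable. Hence there are an interval $[t^*-r,t^*+r]\subset(-m,m)$ and constants $0<c_1\le c_2$ such that $q'$, $u$ and $v$ all lie in $[c_1,c_2]$ on that interval.

Let $\kappa=\min\{r,\rho c_1/(6c_2^2)\}$. For $K\ge2$, set
$$\tau=\frac\kappa K,\qquad t_j=t^*+\Big(j-\frac K2\Big)\tau,\qquad\delta=\frac{c_1\tau}{12},\qquad\bar\eta=q(t^*),\qquad\eta'_j=q(t_j).$$
Let $T$ be the union, over even $i$, of the middle thirds of the intervals $[t_{i-1},t_i]$.

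**Validity.** Each $\eta_j'$ is consistent by its definition. By (7), $|\eta_j-q(t_j)|\le c_1\tau/3$, so
$$q(t_j-\tau/3)\le\eta_j\le q(t_j+\tau/3).$$
Every point of $T$ is at distance at least $\tau/3$ from $t_j$. Thus $\eta_j$ is $T$-consistent with $t_j$.

**Gap.** Only even $i$ contribute to Sig in (8), and their binomial coefficients sum to $2^{K-2}$. Since $\psi\ge c_1$,
$$\mathrm{Sig}\ge\rho c_1\tau/12.$$
The minimum of $\ell_T(\bar\eta,\cdot)$ is at $t^*$, and its value at $t_j$ exceeds the minimum by at most $c_2^2(t_j-t^*)^2$. The binomial distribution has variance $K/4$, so
$$\mathrm{Reg}\le c_2^2K\tau^2/4=c_2^2\kappa\tau/4\le\rho c_1\tau/24.$$
Consequently
$$\Delta\ge\frac{\rho c_1^2\kappa^2}{288K^2}.$$

The condition $\epsilon\le\Delta/10$ therefore holds with some $K=\Omega(1/\sqrt\epsilon)$. Take $B=|t^*|+r$. Since $\mathbb P(Y=1)\in[q(t^*-r),q(t^*+r)]$, the value of $p$ can be fixed independently of $\epsilon$. Both claims now follow from Lemma 3. ∎

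## D Proof of Theorem 4

### D.1 The algorithm

For any constant $\xi>0$, we can find in polynomial time a predictor $f_0\in[-1,1]$ whose hinge loss is at most $\inf_{h\text{ linear}}\mathcal L(h)+\xi$. To do so, minimize the empirical hinge loss on several independent samples, clip the solutions, and select one on a validation sample. Markov's inequality and uniform convergence justify this exactly as in Appendix A.2.

With probability $\alpha$, output $f_0$. Otherwise draw a uniform sign $\zeta$ and output $\zeta\max(\zeta f_0,\xi)$. In the second case the sign of the output is $\zeta$, so $\Gamma(\operatorname{sign}f)\le\alpha$.

In the second case the mean of the output is also within $\xi/2$ of $f_0/2$. The hinge loss is affine on $[-1,1]$, so
$$\mathcal L(f)\le\frac{1-\alpha}2+\frac{1+\alpha}2\mathcal L(f_0)+\frac\xi2\le L^*_{\mathrm{sign}}+\frac{1-\alpha}2+\frac{3\xi}2.$$
For small $\xi$ this proves part a).

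### D.2 The lower bound

Fix a rational $\xi>0$ with $\epsilon+10\xi<(1-\alpha)/2$. Put $n=\lceil8/(\xi\rho^2)\rceil$ and $\Lambda=\sqrt{4n/\xi}$. These constants do not depend on $K$.

**One-sided polynomials.** For $S\in\{-K,-K+2,\dots,K\}$, let $\chi(S)=(-1)^{(K-S)/2}$. Call $S$ *central* if $|S|\le\Lambda\sqrt K$. Let $I$ be the polynomial interpolating $\chi$ at the central values, and let
$$Z(S)=\prod_{S'\text{ central}}(S-S')^2.$$
For a large enough integer $H_0$, the polynomials $Q_0=I-H_0Z$ and $Q_1=I+H_0Z$ satisfy $Q_0\le\chi\le Q_1$ at every value of $S$, with equality at the central values. Their degree is $D=O(\sqrt K)$.

**Scores.** Given a planted source and a label $y$, draw $x_1,\dots,x_n\sim\nu_y$ independently. Put $S_i=\langle\sigma,x_i\rangle$ and
$$W=\frac2{n\rho}\sum_i\chi(S_i),\qquad s_a=\frac2{n\rho}\sum_iQ_a(S_i).$$
By (1), $yW$ has mean $2$ and variance at most $\xi/2$. Since $(1-t)_+\le(t-2)^2$, we get $\mathbb E(1-yW)_+\le\xi/2$.

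The law (1) is at most twice the binomial law. Chebyshev's inequality and a union bound therefore give $\mathbb P(s_a\ne W)\le2n/\Lambda^2=\xi/2$. Hence
$$e_{ya}:=\mathbb P(\operatorname{sign}s_a\ne y)\le\xi.$$
The numbers $e_{ya}$ are rational and are the same for every planted source.

Because $s_0\le W\le s_1$, the hinge loss of $s_a$ is at most $\xi/2$ in the cells $(y,a)=(-1,0)$ and $(+1,1)$. In the other two cells it is bounded by an integer $H\ge2$ that does not depend on $N$.

**The distribution.** Give each of the cells $(+1,0)$ and $(-1,1)$ probability $p=\xi/(4H)$. Give each of the other two cells probability $1/2-p$.

The feature vector has one block for each group and one final coordinate. In cell $(y,a)$, draw $x_1,\dots,x_n\sim\nu_y$. Fill block $a$ with the sum over $i$ of the vector of all monomials of degree at most $D$ in $x_i$, and set everything else to zero. Then, with probability
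$$\beta_{ya}=\frac{\xi-e_{ya}}{1-e_{ya}}\le\xi,$$
replace the whole feature vector by $(0,\dots,0,-y)$. The dimension is $d=O(N^D)$.

**Planted sources.** One linear predictor equals $s_a$ on the unreplaced examples and $-y$ on the replaced ones. Its sign errs with probability exactly $\xi$ in every cell, so its sign satisfies equalized odds. Its hinge loss is at most $\xi/2+2\xi+2pH=3\xi$. Since the hinge loss bounds the 0-1 loss, a successful learner has
$$\mathbb P(\operatorname{sign}f\ne Y)\le\epsilon+3\xi<\frac{1-\alpha}2-7\xi.$$

**Null sources.** Let $\gamma_{ya}=\mathbb P(\operatorname{sign}f=1\mid Y=y,A=a)$. Within a group, the feature distributions of the two labels differ by at most $\xi$ in total variation. A successful learner therefore has
$$\gamma_{+1,1}\le\gamma_{-1,1}+\xi\le\gamma_{-1,0}+\alpha+\xi.$$
It follows that
$$\mathbb P(\operatorname{sign}f\ne Y)\ge\Big(\frac12-p\Big)\big(\gamma_{-1,0}+1-\gamma_{+1,1}\big)\ge\frac{1-\alpha}2-\xi.$$

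Estimating the 0-1 loss of the output thus distinguishes planted from null sources. A learner with running time $O((d/p)^C)$ yields a test making $O(N^{CD})$ draws. Since $D=O(\sqrt K)$ and $g(K)=c\sqrt K\log K$, we have $CD<g(K)/4$ for large $K$. This contradicts Lemma 2. ∎
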